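# The matrix–vector complexity of polynomial filtering and of the partial GSVD of a large matrix pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial filtering methods for the generalized singular value decomposition (GSVD) of a pair $(A,B)$ apply a polynomial $f$ to $S=(A^TA+B^TB)^{-1}(A^TA-B^TB)$, with one inner solve per degree. We study how many products with each of $A,A^T,B,B^T$ an adaptive randomized algorithm needs in the worst case. Arithmetic is exact, and $[A^T,B^T]^T$ has its singular values in $[1/\kappa,1]$, $\kappa\ge2$. Let the spectrum of $S$ lie in a fixed finite union $E\ni1$ of intervals, and let $\Gamma_f$ be the operator on $L^2(E)$ whose kernel is the divided difference of $f$. For every $f$ of degree $d$ bounded by one on $E$, the optimal cost of computing $f(S)b$ to accuracy $\varepsilon$ is
$$\frac{\tfrac12\log\det(I+\varepsilon^{-2}\Gamma_f^2)+O\big(d\log(d\kappa\log\varepsilon^{-1})\big)}{\log\frac{\kappa+1}{\kappa-1}}.$$
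It is attained by feeding the residuals of the inner solves into later right-hand sides. For a spectral projector with fixed gaps, the numerator is asymptotic to a condenser capacity times $\log^2\varepsilon^{-1}$ as $\varepsilon\to0$. We also compute all GSVD components belonging to an interval of half-width $\delta$ with $O(p\kappa\delta^{-1}\log\frac n{\delta\varepsilon})$ products. Here $n$ is the order of $S$, $p$ bounds the number of its eigenvalues in the doubled interval, and no gap is assumed. This order is optimal for small $\delta$, an interval centered at zero, polynomially small $\varepsilon$ and $n\le1/\varepsilon$.

## 1. Introduction

The GSVD of Van Loan [27] and Paige and Saunders [21] diagonalizes two matrices simultaneously, and it underlies general-form regularization and discriminant analysis. Let $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$, and let $[A^T,B^T]^T$ have full column rank and condition number at most $\kappa$. A GSVD component $(c,s,u,v,x)$ satisfies
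$$Ax=cu,\qquad Bx=sv,\qquad sA^Tu=cB^Tv,\qquad c^2+s^2=1.$$
Write
$$H=A^TA+B^TB,\qquad K=A^TA-B^TB,\qquad S=H^{-1}K.$$
Then $(c^2-s^2,x)$ is an eigenpair of $S$. We consider large pairs that are accessible only through matrix–vector products.

The established methods for this setting nest an inner iteration inside an outer one. Examples are joint bidiagonalization [29] and the Jacobi–Davidson method [17]. The CJ-FEAST GSVDsolver of Jia and Zhang [18] finds all components in an interval. It approximates the spectral projector of $S$ by a Chebyshev–Jackson (CJ) polynomial of degree $d$ and runs subspace iteration with $p$ vectors. In $k_c$ iterations it solves $k_cdp$ systems with $H$. If the conjugate gradient (CG) method or LSQR solves each to accuracy $\varepsilon$, each takes about $L/\omega$ steps in the worst case, where
$$L=\log\frac1\varepsilon,\qquad \omega=\log\frac{\kappa+1}{\kappa-1}\approx\frac2\kappa .$$
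This leaves two questions. Must the outer degree and the inner cost multiply when a filter is applied? And what does the partial GSVD itself cost?

Much is known about making inner solves cheaper. Giladi, Golub and Keller [14] optimize the inner tolerances of the Chebyshev iteration. Relaxation strategies [6, 24, 26] loosen the tolerances as a Krylov method proceeds. Golub and Ye [15] avoid inverses for extreme eigenpairs, and Gavin and Polizzi [13] analyze FEAST with inexact solves. Kodali, Ramakrishnan and Motamarri [19] filter residuals, so that an approximate inverse suffices for extreme eigenpairs. These results concern particular schemes.

Lower bounds for general algorithms go back to Nemirovski and Yudin [20]. For randomized algorithms, Simchowitz, El Alaoui and Recht [23] treat several leading eigenvectors, and Braverman et al. [7] treat linear regression. Dereziński, Epperly and Meyer [10] prove that a linear system needs $\Omega(\kappa L)$ products; see also [22]. They also relate the cost of a matrix function to polynomial approximation, when products with its argument are available. In the GSVD those products are the expensive part. To our knowledge, no published bound describes how their cost accumulates over a general filter.

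In this paper we answer the first question with the sharp leading constant. Assume exact arithmetic, $\kappa\ge2$, and a spectrum in a fixed finite union $E\ni1$ of intervals. Theorem 4.2 shows that, for a polynomial $f$ of degree $d$ bounded by one on $E$, the optimal cost multiplied by $\omega$ equals
$$\tfrac12\log\det(I+\varepsilon^{-2}\Gamma_f^2)$$
up to an additive $O(d\log(d\kappa L))$. This has three consequences.

- For any fixed polynomial, including a CJ filter, the nested implementation is asymptotically optimal as $\varepsilon\to0$.
- Relaxing the tolerances amounts to bounding the determinant by Hadamard's inequality. Residual feedback attains the determinant itself.
- For the exact spectral projector with fixed interior gaps of length $\Delta$, the nested implementation is far from optimal. The coefficient of $L^2/\omega$ drops from order $1/\Delta$ to a capacity of size $O(\log(1/\Delta))$.

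For the second question, consider an interior interval of half-width $\delta$. The usual total degree $k_cd$ of order $L/\delta$, with accurate inner solves, leads to about $p\kappa L^2/\delta$ products. Theorem 5.2 needs only $O(p\kappa\delta^{-1}\log(n/(\delta\varepsilon)))$, provided that the doubled interval contains at most $p$ eigenvalues. It allows multiple eigenvalues and needs no gap at the endpoints. Theorem 5.3 gives the lower bound $\Omega(p\kappa L/\delta)$ for an interval centered at zero, $\delta\le1/100$ and polynomially small $\varepsilon$.

Several ideas are borrowed. Error feedback is the principle of sigma–delta quantization [16], and our triangular form of it parallels Babai's nearest plane algorithm [1]. Gaussian conditioning is used in [7, 23], and [23] also measures progress by a determinant. The solver of Section 5 modifies Stewart's Riccati equation for an invariant subspace [25].

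Section 2 fixes the model. Section 3 presents the filtering algorithm, and Section 4 proves its optimality. Section 5 treats the partial GSVD, and Section 6 concludes.

## 2. Preliminaries and the computational model

### 2.1. Preliminaries

Throughout, $\kappa\ge2$ and
$$\kappa^{-2}I\preceq H\preceq I. \tag{2.1}$$
Thus $2/\kappa\le\omega\le\log3$. We write $\|x\|_H=(x^THx)^{1/2}$. The letters $c$ and $C$ without subscripts denote positive absolute constants from now on.

The eigenvalues $\lambda_i$ of $S$ lie in $[-1,1]$. Its eigenvectors $x_i$ can be chosen $H$-orthonormal, and then the vectors $Ax_i$ are orthogonal with $\|Ax_i\|^2=(1+\lambda_i)/2$. After $k$ CG steps on $Hy=g$, started from zero,
$$\|g-Hy\|_{H^{-1}}\le2e^{-\omega k}\|g\|_{H^{-1}}. \tag{2.2}$$

Let $E\subset[-1,1]$ be a finite union of closed intervals whose lengths and mutual distances are at least $\Delta\in(0,1]$. We assume $1\in E$, which allows $B$ to have a null space. Denote by $\|q\|_E$ the maximum norm on $E$ and by $\|q\|_2$ the norm of $L^2(E)$. The divided difference is
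$$q[\lambda,t]=\frac{q(\lambda)-q(t)}{\lambda-t},\qquad q[t,t]=q'(t).$$

**Lemma 2.1.** *Let $\deg q\le d$, $d\ge1$, and put $M=2d^2/\Delta$. Then:*

1. *$|q[\lambda,t]|\le M\|q\|_E$ for $\lambda,t\in E$.*
2. *If every point of $E$ is within $1/(2M)$ of a finite set $E'\subset E$, then $\|q\|_E\le2\max_{E'}|q|$.*
3. *$\|q\|_E\le2M\|q\|_2$.*

*Proof.* Within one interval, part 1 is Markov's inequality. Across two intervals it follows from $|\lambda-t|\ge\Delta$. Hence $|q|\ge\|q\|_E/2$ at all points of $E$ within $1/(2M)$ of a maximum point. This gives part 2. It also gives $\|q\|_2^2\ge\|q\|_E^2/(8M)$, and part 3 follows since $M\ge2$. ∎

A Gaussian matrix has independent $N(0,1)$ entries. We use two standard facts.

**(G1)** For $m\ge n$, all singular values of an $m\times n$ Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ [9].

**(G2)** Let $G$ be Gaussian, and let an adaptive algorithm whose other inputs are independent of $G$ have computed $GV$ and $G^TU$. Let $U,V$ have orthonormal columns, with orthonormal complements $U_\perp,V_\perp$. Conditionally on everything the algorithm has seen, $U_\perp^TGV_\perp$ is Gaussian. This follows from rotation invariance by induction on the products.

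### 2.2. The cost and the entropy of a filter

An algorithm may be adaptive and randomized, and it works in exact arithmetic. It has *cost* $N$ if it uses at most $N$ products with each of $A,A^T,B,B^T$. Other operations are free. One CG step has cost one.

Let $N_f(\varepsilon)$ be the least cost of an algorithm that, with probability at least $2/3$, returns $\hat z$ with
$$\|\hat z-f(S)b\|_H\le\varepsilon\|b\|_H. \tag{2.3}$$
This is required for every $b$ and every pair, of any size, that satisfies (2.1) and has all $\lambda_i\in E$.

For real $f$, define the self-adjoint Loewner operator on $L^2(E)$ by
$$(\Gamma_fg)(\lambda)=\int_Ef[\lambda,t]\,g(t)\,dt.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The *entropy* of $f$ is
$$\operatorname{Ent}_f(\varepsilon)=\frac12\log\det(I+\varepsilon^{-2}\Gamma_f^2)=\frac12\sum_j\log\Big(1+\frac{\sigma_j^2}{\varepsilon^2}\Big).$$
If $f$ has degree $d$, then $\Gamma_f$ maps into the space $\mathcal P_{d-1}$ of polynomials of degree less than $d$ and vanishes on its orthogonal complement. The determinant then has order $d$.

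## 3. A filtering algorithm with residual feedback

### 3.1. The inexact recurrence

Let $\pi_0,\pi_1,\ldots$ be the orthonormal polynomials of $L^2(E)$, with
$$t\pi_j=\beta_{j+1}\pi_{j+1}+\alpha_j\pi_j+\beta_j\pi_{j-1}.$$
Starting from $z_{-1}=0$ and $z_0=\pi_0b$, consider
$$\beta_{j+1}z_{j+1}=y_j-\alpha_jz_j-\beta_jz_{j-1},\qquad y_j=Sz_j+e_j, \tag{3.1}$$
where the $e_j$ are arbitrary errors. For $q=\sum q_j\pi_j$, put $z[q]=\sum q_jz_j$.

**Lemma 3.1.** *For every polynomial $q$,*
$$z[q]=q(S)b+\sum_{k<\deg q}(\Gamma_q\pi_k)(S)\,e_k. \tag{3.2}$$

*Proof.* Since $\Gamma_q\pi_k=0$ for $k\ge\deg q$, both sides are linear in $q$. They agree for constants. Assume that they agree up to degree $j$, and take $q(t)=t\pi_j(t)$. By (3.1), $z[q]=Sz[\pi_j]+e_j$. Moreover, $q[\lambda,t]=\lambda\pi_j[\lambda,t]+\pi_j(t)$, so
$$\Gamma_q\pi_k=\lambda\,\Gamma_{\pi_j}\pi_k+\delta_{jk}.$$
Thus (3.2) holds for $q$, and hence up to degree $j+1$. ∎

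### 3.2. The algorithm and its cost

The error $e_k$ reaches the result through the polynomial $\Gamma_f\pi_k$. If that polynomial is nearly a combination of later ones, errors inserted deliberately at later steps can cancel its effect. Inserting them requires only the known residuals of the inner solves.

Let $\deg f=d$. Apply the Gram–Schmidt process, without normalization, to $\pi_{d-1},\ldots,\pi_0$ in this order, in the inner product $\langle g,(I+\varepsilon^{-2}\Gamma_f^2)g'\rangle$. This gives polynomials
$$\phi_i=\sum_{j=i}^{d-1}\Phi_{ji}\pi_j,\qquad \Phi_{ii}=1,$$
whose lengths $w_i\ge1$ satisfy
$$w_i^2=\|\phi_i\|_2^2+\varepsilon^{-2}\|\Gamma_f\phi_i\|_2^2,\qquad \sum_{i=0}^{d-1}\log w_i=\operatorname{Ent}_f(\varepsilon). \tag{3.3}$$
These quantities do not depend on $A$, $B$ or $b$.

**Algorithm 1** (Filtering with residual feedback).

1. Compute $\Phi$ and $w_0,\ldots,w_{d-1}$. Set $z_{-1}=0$ and $z_0=\pi_0b$.
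2. For $j=0,\ldots,d-1$:
   - Form $g_j=Kz_j-\sum_{i<j}\Phi_{ji}r_i$.
   - Apply $\lceil\omega^{-1}\log(12M^3w_j)\rceil$ CG steps to $Hy=g_j$, starting from zero. Call the result $y_j$ and its residual $r_j=g_j-Hy_j$.
   - Compute $z_{j+1}$ from the first equation of (3.1).
3. Return $\hat z=z[f]$.

**Theorem 3.2.** *Let $f$ be a real polynomial of degree $d\ge1$, and let $\varepsilon>0$. If (2.1) holds and all $\lambda_i\in E$, then Algorithm 1 satisfies (2.3). Its cost $N$ obeys*
$$\omega N\le\operatorname{Ent}_f(\varepsilon)+3d\log(5M).$$

*Proof.* Normalize $\|b\|_H=1$ and put $\eta=1/(2M^2)$. The algorithm realizes (3.1) with
$$e_j=-\sum_{i\le j}\Phi_{ji}H^{-1}r_i. \tag{3.4}$$
We show by induction that
$$\|r_j\|_{H^{-1}}\le\eta/w_j. \tag{3.5}$$

Assume (3.5) for all indices below $j$. By (3.3), $|\Phi_{ki}|\le w_i$, so $\|e_k\|_H\le d\eta$ for $k<j$. Lemma 2.1 gives $\|\pi_j\|_E\le2M$ and $\|\Gamma_{\pi_j}\pi_k\|_E\le3M^2$. Using Lemma 3.1 and $d^2\le M/2$, we get
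$$\|z_j\|_H\le2M+3M^2d^2\eta\le\tfrac{11}4M,\qquad \|g_j\|_{H^{-1}}\le\|z_j\|_H+d\eta\le3M.$$
Now (2.2) yields (3.5).

Substituting (3.4) into (3.2), we obtain
$$\hat z-f(S)b=-\sum_{i=0}^{d-1}(\Gamma_f\phi_i)(S)H^{-1}r_i.$$
By (3.3) and Lemma 2.1, $\|\Gamma_f\phi_i\|_E\le2M\varepsilon w_i$. So the error has $H$-norm at most $2dM\varepsilon\eta\le\varepsilon$.

Counting also the products with $K$, the cost is at most
$$\omega^{-1}\big(\operatorname{Ent}_f(\varepsilon)+d\log(12M^3)\big)+2d.$$
The claim follows from $\omega\le\log3$. ∎

**Remark 3.3.** Without feedback, that is, with $\Phi=I$, the same proof works if the $w_i^2$ are the diagonal entries of $I+\varepsilon^{-2}\Gamma_f^2$ in the basis $\{\pi_i\}$. This is a relaxation strategy. Its cost involves the product of the diagonal entries in place of the determinant.

## 4. A complexity analysis

The lower bound has two parts. We first limit the rate at which any algorithm can find null vectors of a Gaussian matrix. We then show that an algorithm that computes $f(S)b$ must have found, for each $j$, such a vector with accuracy about $\varepsilon/\sigma_j$.

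### 4.1. Approximate null vectors

Query vectors may be taken orthonormal on each side, and unused products may be filled in arbitrarily.

**Lemma 4.1.** *Let $F$ be an $\ell\times m$ Gaussian matrix with $m>\ell\ge CN^4$. Suppose that an adaptive algorithm computes $Fu_1,\ldots,Fu_N$ and $F^Tv_1,\ldots,F^Tv_N$, interleaved in any order, where $U=[u_j]$ and $V=[v_i]$ have orthonormal columns. With probability at least $0.99$, the singular values $s_1\le\cdots\le s_N$ of $FU$ satisfy*
$$s_1\cdots s_k\ge\tfrac12\big(\sqrt m-\sqrt\ell\big)^k(\ell/m)^{N/2},\qquad k=1,\ldots,N.$$

*Proof.* Let $g_j$ be the component of $Fu_j$ orthogonal to the $v_i$ queried before $u_j$. Let $h_i$ be the component of $F^Tv_i$ orthogonal to the $u_j$ queried before $v_i$. By (G2), each of these vectors is, conditionally on the past, standard Gaussian in the corresponding orthogonal complement.

The number $h_i^Tu_j$ equals $v_i^TFu_j$ if $v_i$ precedes $u_j$, and it is zero otherwise. With $\mathcal G=[g_j]$ and $\mathcal H=[h_i]$, this gives
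$$FU=\mathcal G+V\mathcal H^TU. \tag{4.1}$$

Let $\mathcal L_j$ be spanned by $Fu_1,\ldots,Fu_{j-1}$ and the $v_i$ preceding $u_j$. Write the component of $Fu_j$ orthogonal to $\mathcal L_j$ as $\chi_jq_j$, with $\chi_j>0$ and $\|q_j\|=1$. Then $Q=[q_j]$ has orthonormal columns. Both $Q^TFU$ and $Q^T\mathcal G$ are upper triangular with diagonal entries $\chi_j$. Let $T$ and $T_0$ be their strictly upper triangular parts. By (4.1),
$$\|T\|\le\|T_0\|_F+\|\mathcal H\|.$$

We have three estimates.

- Each $\chi_j^2$ is conditionally chi-square with at least $\ell-2N$ degrees of freedom.
- Each entry of $T_0$ has second moment at most one.
- The matrix $\mathcal H^T\mathcal H$ is a diagonal matrix with entries at most $m$, plus a matrix whose entries have second moments at most $2m$.

By (G1) for single vectors and Markov's inequality, with probability at least $0.99$,
$$\min_j\chi_j\ge\alpha:=\sqrt\ell-C'N,\qquad \|T\|\le\beta:=\sqrt m+C'N,$$
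where $C'$ is absolute.

Put $a=\alpha/\beta\in(0,1)$. Then
$$Q^TFU=a^{-1}\operatorname{diag}(\chi_j)\,(aI+T_1),$$
where $T_1$ is strictly upper triangular and $\|T_1\|\le1$. The identity
$$\|(I+aT_1)x\|^2-\|(aI+T_1)x\|^2=(1-a^2)\big(\|x\|^2-\|T_1x\|^2\big)$$
shows that $W=(aI+T_1)(I+aT_1)^{-1}$ is a contraction. Since $\det W=a^N$, any $k$ singular values of $W$ have product at least $a^N$.

The $j$th smallest singular value of $FU$ is at least $\beta(1-a)$ times that of $W$, and $\beta(1-a)\ge\sqrt m-\sqrt\ell$. Finally, $a\ge\sqrt{\ell/m}\,(1-2C'N/\sqrt\ell)$. Hence $a^N\ge\frac12(\ell/m)^{N/2}$ when $\ell\ge CN^4$. ∎

### 4.2. The optimal cost of a filter

**Theorem 4.2.** *Let $\kappa\ge2$, and let $E\ni1$ be as in Section 2.1. Let $f$ be a real polynomial of degree $d\ge1$ with $\|f\|_E\le1$, and let $0<\varepsilon\le1/3$. With $M=2d^2/\Delta$,*
$$\operatorname{Ent}_f(\varepsilon)-Cd\log(M\kappa L)\ \le\ \omega N_f(\varepsilon)\ \le\ \operatorname{Ent}_f(\varepsilon)+3d\log(5M).$$
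*The lower bound holds even if $B$ is given explicitly and all dimensions are at most $(M\kappa L)^C$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, write $a\lesssim a'$ if $a\le(M\kappa L)^Ca'$ for an absolute $C$. Consider a correct algorithm of cost $N\ge1$. Since $\sigma_1\le2M$, we have $\operatorname{Ent}_f(\varepsilon)/\omega\lesssim1$. So we may assume $N\lesssim1$.

*Step 1: the random pair.* Put $\tau=1/(8M)$. Call a multiple of $\tau$ a *node* if its distance from $\mathbb R\setminus E$ is at least $\tau$. Every point of $E$ is within $2\tau$ of a node. List every node $N+d+1$ times, obtaining $t_1,\ldots,t_r$, and set
$$D_c=\operatorname{diag}\Big(\sqrt{(1+t_i)/2}\Big),\qquad D_s=\operatorname{diag}\Big(\sqrt{(1-t_i)/2}\Big).$$
Let $\ell$ be a sufficiently large fixed power of $\lceil M\kappa L\rceil$, and put
$$n=r+\ell,\qquad m=\big\lceil e^{2\omega}(\sqrt n+4)^2\big\rceil,\qquad \nu=m-\ell.$$
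Then $\nu\ge\ell/\kappa$ and
$$\sqrt m-\sqrt\ell\ge1,\qquad (\ell/m)^{N/2}\ge\tfrac12e^{-\omega N}. \tag{4.2}$$
Let $G=[G_1,G_2]\in\mathbb R^{m\times n}$ be Gaussian, where $G_1$ has $r$ columns. Let $b$ be an independent Gaussian vector. Define
$$D=\operatorname{diag}(D_c,I_\ell),\qquad A=GD,\qquad B=\sqrt\nu\,[D_s,\ 0].$$

By (G1), with probability at least $0.99$ the singular values of $G$ lie between $\sqrt m(1-e^{-\omega})$ and $\sqrt m(1+e^{-\omega})$. So does $\sqrt\nu$. Since $D_c^2+D_s^2=I$, the singular values of $[A^T,B^T]^T$ lie in the same interval, whose endpoints have ratio $\kappa$. A fixed scaling therefore gives (2.1). It changes neither $S$ nor (2.3), so we omit it.

The matrix $S=I-2H^{-1}B^TB$ is block lower triangular with trailing block $I_\ell$. Let $\Pi$ be the orthogonal projector onto $\ker G_2^T$, and put $\Sigma=G_1^T\Pi G_1/\nu$. Taking a Schur complement in $H$ shows that the other eigenvalues $\lambda_1,\ldots,\lambda_r$ are those of the pencil
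$$\big(D_c\Sigma D_c-D_s^2,\ D_c\Sigma D_c+D_s^2\big).$$
The matrix $\nu\Sigma$ is distributed as the Gram matrix of a $\nu\times r$ Gaussian matrix. Thus $\|\Sigma-I\|\le\tau/8$ with probability at least $0.99$. By the minimax principle we can then number the eigenvalues so that $|\lambda_i-t_i|\le\tau/2$. In particular, the spectrum lies in $E$, and $1\pm\lambda_i\ge\tau/2$ for $i\le r$.

With conditional probability at least $0.99$, we also have $\|b\|\lesssim1$ and $|x_i^THb|\gtrsim1$ for all $i\le r$. Define
$$\mathcal Tq=A(I-S)q(S)b,\qquad q\in\mathcal P_{d-1}.$$
Expansion in eigenvectors and Lemma 2.1 give
$$\|\mathcal Tq\|^2=\sum_{i\le r}\frac{1+\lambda_i}2(1-\lambda_i)^2q(\lambda_i)^2(x_i^THb)^2\gtrsim\|q\|_2^2. \tag{4.3}$$
The last $\ell$ rows of $A^TA(I-S)=B^TB(I+S)$ vanish, so
$$G_2^T\mathcal Tq=0. \tag{4.4}$$

*Step 2: success forces a small derivative.* Products with $A$ and $A^T$ are products with $G$ and $G^T$. Let the algorithm have computed $GV$ and $G^TU$, where $V$ and $U$ have $N$ orthonormal columns each.

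Condition on $b$, the random bits and these products. Then $\hat z$ is fixed, while $G'=U_\perp^TGV_\perp$ is Gaussian. Put $z=f(S)b$. Success on a pair satisfying (2.1) implies
$$\|z-\hat z\|\le\varepsilon':=\kappa\varepsilon\|b\|.$$

As a function of one entry of $G'$, a coordinate $z^{(k)}$ of $z$ is rational of degree at most $2nd$. Unless it is constant, it takes each value at most $2nd$ times. The normal density is less than $1/2$, so a change of variables gives
$$\mathbb E\left[\Big|\frac{\partial z^{(k)}}{\partial G'_{ij}}\Big|\ \mathbf 1\{|z^{(k)}-\hat z^{(k)}|\le\varepsilon'\}\right]\le2nd\,\varepsilon'.$$
Sum over $i,j,k$ and apply Markov's inequality. Outside an event of probability $0.01$, success and the events of Step 1 imply
$$\|\dot z\|\lesssim\varepsilon\quad\text{for every direction }\dot G=uv^T\text{ with unit vectors }u\perp U,\ v\perp V. \tag{4.5}$$
Here a dot denotes the directional derivative.

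If $G_1$ is revealed in advance, the algorithm queries only $F=G_2^T$, with the same $U$. So Lemma 4.1 applies. With positive probability its conclusion, (4.5) and all events of Step 1 hold together. Fix such an outcome.

*Step 3: the queries nearly contain certain null vectors.* We have
$$H\dot S=(\dot A^TA+A^T\dot A)(I-S),$$
and $x_i^TH$ is a left eigenvector of $S$. Differentiating the powers of $S$ gives the Daleckii–Krein formula [4] in the form
$$x_i^TH\dot z=x_i^T(\dot A^TA+A^T\dot A)(I-S)f[\lambda_i,S]\,b. \tag{4.6}$$

Fix a node. The vectors $Dx_i$ belonging to its copies span a space of dimension $N+d+1$. This space contains a unit vector $v$ that is orthogonal to $V$ and to $D(I-S)q(S)b$ for all $q\in\mathcal P_{d-1}$. Write $v=\sum a_iDx_i$. Then $\|a\|=\|D^{-1}v\|_H\lesssim1$ and $\sum a_i\,v^TDx_i=1$. Hence $|v^TDx_i|\gtrsim1$ for some copy $i$.

Take any unit vector $u\perp U$, and let $\dot A=uv^TD$. The term with $A^T\dot A$ in (4.6) vanishes by the choice of $v$. What remains is
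$$x_i^TH\dot z=(v^TDx_i)\ u^T\mathcal T\big(f[\lambda_i,\cdot]\big).$$
By (4.5), the polynomial $\lambda\mapsto u^T\mathcal T(f[\lambda,\cdot])$ has modulus $\lesssim\varepsilon$ at a point within $\tau/2$ of each node. By Lemma 2.1, the same holds on all of $E$. Integrating against $g\in L^2(E)$ and maximizing over $u$ yields
$$\|U_\perp^T\mathcal T\Gamma_fg\|\lesssim\varepsilon\|g\|_2. \tag{4.7}$$

*Step 4: the count.* Let $\sigma_j>0$, and let $q$ lie in the span of the $j$ dominant eigenfunctions of $\Gamma_f$. Then $q=\Gamma_fg$ with $\|g\|_2\le\|q\|_2/\sigma_j$. By (4.3) and (4.7),
$$\|U_\perp^T\mathcal Tq\|\lesssim(\varepsilon/\sigma_j)\,\|\mathcal Tq\|.$$
By (4.4),
$$G_2^TU\,(U^T\mathcal Tq)=-G_2^TU_\perp U_\perp^T\mathcal Tq.$$
So there is a number $P$ with $1\le P\lesssim1$ and the following property. If $\sigma_j\ge P\varepsilon$, the vectors $U^T\mathcal Tq$ form a space of dimension $j$ on which $G_2^TU$ has norm at most $P\varepsilon/\sigma_j$. In that case $j\le N$ and $s_j\le P\varepsilon/\sigma_j$.

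Lemma 4.1 and (4.2) now give
$$\prod_{\sigma_j\ge P\varepsilon}\frac{P\varepsilon}{\sigma_j}\ge\frac14e^{-\omega N}.$$
At most $d$ of the $\sigma_j$ are nonzero. Taking logarithms, we conclude that
$$\omega N\ge\operatorname{Ent}_f(\varepsilon)-d\log(2P)-\log4.\qquad∎$$

### 4.3. The CJ filter and the spectral projector

In this subsection $f$, $E$ and $\kappa$ are fixed and $\varepsilon\to0$. Implied constants may depend on the fixed data.

**Corollary 4.3.** *If $f$ is a real polynomial of exact degree $d\ge1$, then*
$$\omega N_f(\varepsilon)=dL+O(\log L).$$

*Proof.* The terms of highest total degree in $f[\lambda,t]$ form a nonzero multiple of $\sum_{i+j=d-1}\lambda^it^j$. Hence the matrix of $\Gamma_f$ in the basis $\pi_0,\ldots,\pi_{d-1}$ is anti-triangular and nonsingular. Therefore $\operatorname{Ent}_f(\varepsilon)=dL+O(1)$. Apply Theorem 4.2 after scaling $f$ and $\varepsilon$ by a common factor. ∎

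Thus no warm start, recycling or randomization improves the leading worst-case cost of applying a fixed CJ filter by $d$ accurate solves.

**Corollary 4.4.** *If $f$ is real on $E$ and analytic in a neighborhood of $E$, which may be disconnected, then*
$$\omega N_f(\varepsilon)=\operatorname{Ent}_f(\varepsilon)+O(L\log L).$$

*Proof.* Scale so that $\|f\|_E\le1/2$. By the Bernstein–Walsh theorem [28], there are real polynomials that converge to $f$ geometrically in the degree, uniformly near $E$. So some $q$ of degree $d=O(L)$ satisfies
$$\|f-q\|_E\le\varepsilon/2,\qquad \|\Gamma_f-\Gamma_q\|_{\rm HS}\le\varepsilon,$$
where HS denotes the Hilbert–Schmidt norm. It follows that $N_q(3\varepsilon/2)\le N_f(\varepsilon)\le N_q(\varepsilon/2)$.

The first $d$ singular values of the two operators differ by at most $\varepsilon$ each. The squares of the remaining singular values of $\Gamma_f$ sum to at most $\varepsilon^2$. Hence $\operatorname{Ent}_q(t\varepsilon)=\operatorname{Ent}_f(\varepsilon)+O(d)$ for $t\in[1/2,3/2]$. Now apply Theorem 4.2. ∎

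Next let $E=E_0\cup E_1$, where
$$E_1=[a_2,a_3],\qquad E_0=[-1,a_1]\cup[a_4,1],\qquad -1<a_1<a_2<a_3<a_4<1.$$
Let $h$ equal one on $E_1$ and zero on $E_0$. Then $h(S)$ is the spectral projector that CJ-FEAST approximates. The condenser capacity is defined by
$$\frac1{\operatorname{cap}(E_0,E_1)}=\inf_{\nu=\nu_1-\nu_0}\iint\log\frac1{|s-t|}\,d\nu(s)\,d\nu(t),$$
where $\nu_i$ ranges over the probability measures on $E_i$.

**Corollary 4.5.** *As $\varepsilon\to0$,*
$$N_h(\varepsilon)\sim\operatorname{cap}(E_0,E_1)\,\frac{\log^2(1/\varepsilon)}{\log\frac{\kappa+1}{\kappa-1}}.$$

*Proof.* Let $\mathcal C:L^2(E_0)\to L^2(E_1)$ have kernel $1/(s-t)$. The operator $\Gamma_h$ has zero diagonal blocks and off-diagonal blocks $\mathcal C$ and $\mathcal C^*$. The Fredholm expansion gives
$$e^{\operatorname{Ent}_h(\varepsilon)}=\det(I+\varepsilon^{-2}\mathcal C^*\mathcal C)=\sum_{k\ge0}e^{2kL}Z_k,\qquad Z_k=\frac1{k!^2}\int_{E_1^k\times E_0^k}\mathcal D_k^2.$$
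Here $\mathcal D_k=\det[1/(s_i-t_j)]$, so that
$$|\mathcal D_k|=\frac{\prod_{i<j}|s_i-s_j|\,|t_i-t_j|}{\prod_{i,j}|s_i-t_j|}.$$
Bagby's theorem [2] identifies the discrete and continuous moduli of a condenser. In our notation it states that
$$k^{-2}\log\max\mathcal D_k^2\to-1/\operatorname{cap}(E_0,E_1).$$

In each variable, $\mathcal D_k$ is rational of degree at most $k$, with its poles in the other plate. On a subinterval of length $\Delta/k$, its denominator varies by a factor of at most $e$. Apply part 3 of Lemma 2.1 to the numerator on such a subinterval containing a maximum point. This bounds the maximum of $\mathcal D_k^2$ in that variable by $(2k)^{O(1)}$ times its integral. Doing so for all $2k$ variables gives
$$\log Z_k=\log\max\mathcal D_k^2+O(k\log k).$$
Therefore
$$\operatorname{Ent}_h(\varepsilon)\sim\max_k\Big(2kL-\frac{k^2}{\operatorname{cap}(E_0,E_1)}\Big)\sim\operatorname{cap}(E_0,E_1)L^2.$$
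Corollary 4.4 completes the proof. ∎

**Remark 4.6.** Enlarge $E_0$ to the complement of $(a_1,a_4)$ in the extended real line. The cross-ratio of the resulting two intervals is at most $4/\Delta^2$. The estimate of Zolotarev numbers in [3] then gives
$$\operatorname{cap}(E_0,E_1)\le2\pi^{-2}\log(8/\Delta).$$
If the gaps have length about $\Delta$ and stay away from $\pm1$, a polynomial approximation of $h$ needs degree of order $L/\Delta$. One accurate solve per degree then costs on the order of $L^2/(\Delta\omega)$.

## 5. A GSVDsolver of optimal order

An eigensolver need not apply any filter accurately, and this saves a factor $L$.

Let $|\mu|\le1$, $0<\delta\le1$, $0<\varepsilon\le1/4$ and $1\le p\le n$. Assume that
$$S\text{ has at most }p\text{ eigenvalues in }[\mu-2\delta,\mu+2\delta], \tag{5.1}$$
counted with multiplicity. An *$\varepsilon$-accurate partial GSVD* consists of at most $p$ Ritz pairs $(\hat\lambda_i,\hat x_i)$ of $(K,H)$, with $H$-orthonormal vectors, such that:

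- **(a)** $|\hat\lambda_i-\mu|\le\delta+\varepsilon$ and $\|S\hat x_i-\hat\lambda_i\hat x_i\|_H\le\varepsilon$.
- **(b)** Every $H$-unit eigenvector with eigenvalue in $[\mu-\delta,\mu+\delta]$ is within $H$-distance $\varepsilon$ of $\operatorname{span}\{\hat x_i\}$.

As in [18], the nontrivial components are completed by $A\hat x_i=\hat c_i\hat u_i$ and $B\hat x_i=\hat s_i\hat v_i$. Both sets of left vectors are orthonormal, and
$$\hat s_iA^T\hat u_i-\hat c_iB^T\hat v_i=\frac{(K-\hat\lambda_iH)\hat x_i}{2\hat c_i\hat s_i}.$$

### 5.1. Preconditioning and the initial subspace

Fix a sufficiently small absolute constant $\eta>0$. There is a polynomial $\psi$ of degree $O(\kappa)$ with $|t\psi(t)^2-1|\le\eta$ on $[\kappa^{-2},1]$. To construct it, start from
$$t^{-1/2}=\frac2\pi\int_0^\infty\frac{ds}{t+s^2}.$$
Replace the numerator $1$ by $1-T(t)/T(-s^2)$, where $T$ is the Chebyshev polynomial of degree $k$ for that interval. The result is a polynomial with relative error at most $2e^{-\omega k}$.

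Put
$$\bar H=\psi(H)H\psi(H),\qquad \bar K=\delta^{-1}\psi(H)(K-\mu H)\psi(H).$$
A product with either matrix costs $O(\kappa)$. We have $\|\bar H-I\|\le\eta$ and $\|\bar K\|\le3/\delta$. The pencil $(\bar K,\bar H)$ has the eigenvalues $(\lambda_i-\mu)/\delta$. By the minimax principle, the ordered eigenvalues of $\bar K$ differ from these by factors in $[1-\eta,1+\eta]$. So $\bar K$ has at most $p$ eigenvalues in $[-1.9,1.9]$.

**Lemma 5.1.** *With probability at least $0.9$, using $O(p\delta^{-1}\log(2n/\delta))$ products with $\bar K$, one can find $X_0$ with at most $p$ orthonormal columns such that the blocks of $\bar K$ in an orthonormal basis $[X_0,X_\perp]$ satisfy*
$$\|K_{11}\|\le2,\qquad \|K_{21}\|\le\eta,\qquad \|K_{22}^{-1}\|\le\tfrac23. \tag{5.2}$$

*Proof.* A Chebyshev polynomial in $t^2$ gives a polynomial $g$ of degree $2j$ with $|g(t)|\le1$ for $1.9\le|t|\le3/\delta$ and $g(t)\ge\frac12e^{cj\delta}$ for $|t|\le1.8$. Let $\Omega$ be an $n\times p$ Gaussian matrix, and let $\mathcal V$ be the range of $g(\bar K)\Omega$.

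Let $\Omega_1$ consist of the coordinates of $\Omega$ along the $p$ eigenvectors of $\bar K$ whose eigenvalues have least modulus. We use (G1) and the bound $\Pr\{\sigma_{\min}(\Omega_1)\le t/\sqrt p\}\le t$ from [11]. They give $\|\Omega\|\|\Omega_1^{-1}\|\le Cn$ with probability at least $0.9$.

Let $\mathcal Z$ be the invariant subspace of $\bar K$ for $[-1.8,1.8]$. The columns of $g(\bar K)\Omega\Omega_1^{-1}$ show that every unit vector of $\mathcal Z$ is within $\xi=Cn^2e^{-cj\delta}$ of $\mathcal V$. If $\xi<1$, then $\mathcal V$ is within $\xi$ of the subspace
$$\mathcal V'=\mathcal Z\oplus(\mathcal V\cap\mathcal Z^\perp),$$
which has the same dimension. The Ritz pairs of $\bar K^2$ on $\mathcal V'$ with values below $1.8^2$ are exactly its eigenpairs in that range.

Compute the Ritz pairs of $\bar K^2$ on $\mathcal V$. Choose $t\in[1.6,1.7]$ so that $t^2$ is at distance at least $0.1/p$ from all Ritz values. Let $X_0$ consist of the Ritz vectors with values below $t^2$. Apply the Davis–Kahan theorem [4] to the two projected matrices. It shows that the range of $X_0$ is within $\xi(2p/\delta)^C$ of the invariant subspace of $\bar K$ for $[-t,t]$.

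For that exact subspace, the three norms in (5.2) are at most $1.7$, $0$ and $1/1.6$. So (5.2) holds for some $j=O(\delta^{-1}\log(2n/\delta))$. ∎

### 5.2. A clamped Riccati iteration

We work in the basis $[X_0,X_\perp]$ and denote the blocks of $\bar H$ by $H_{ij}$. Products with the blocks require only the projector $I-X_0X_0^T$. For a matrix $Y$, put
$$Z=\begin{bmatrix}I\\Y\end{bmatrix},\qquad R=K_{22}Y,\qquad J=H_{21}+H_{22}Y,$$
$$\mathcal M=Z^T\bar HZ,\qquad \Theta=\mathcal M^{-1}Z^T\bar KZ.$$
The range of $Z$ is invariant when $K_{21}+R=J\Theta$. Without a gap, this Riccati equation may be arbitrarily ill conditioned. We therefore replace $\Theta$ by $\varphi(\Theta)$, where
$$\varphi(t)=\max\{-\tfrac54,\min\{t,\tfrac54\}\},$$
and solve
$$R=\Psi(R):=-K_{21}+J\varphi(\Theta). \tag{5.3}$$
Let $\chi$ be a polynomial of degree $O(1/\delta)$ with $|1-t\chi(t)|\le\eta$ for $3/2\le|t|\le3/\delta$. It is again obtained from a Chebyshev polynomial in $t^2$.

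**Algorithm 2** (The clamped Riccati GSVDsolver).

1. Compute $X_0$ by Lemma 5.1 and set $Y=0$.
2. Repeat $O(\log(p/\varepsilon))$ times: $Y\leftarrow Y+\chi(K_{22})\big(\Psi(R)-R\big)$.
3. Compute $\mathcal M$-orthonormal eigenpairs $(\theta,a)$ of $\Theta$. For those with $|\theta|\le1+\varepsilon$, return $\hat\lambda=\mu+\delta\theta$ and $\hat x=\psi(H)[X_0,X_\perp]Za$.

**Theorem 5.2.** *Under (2.1) and (5.1), Algorithm 2 returns an $\varepsilon$-accurate partial GSVD with probability at least $0.9$, at cost*
$$O\Big(\frac{p\kappa}\delta\log\frac n{\delta\varepsilon}\Big).$$

*Proof.* Each repetition in step 2 costs $O(p\kappa/\delta)$. With Lemma 5.1, this gives the cost. Assume (5.2). The implied constants below are independent of $\eta$.

*Convergence.* Consider the ball $\|R\|\le20\eta$. On it,
$$\|Y\|\le\tfrac{40}3\eta,\qquad \|J\|=O(\eta),\qquad \|\mathcal M-I\|=O(\eta).$$
The matrices $\mathcal M$ and
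$$Z^T\bar KZ=K_{11}+K_{21}^TY+Y^TK_{21}+Y^TR$$
have spectral norm $O(1)$. As functions of $R$, they are $O(1)$-Lipschitz in the Frobenius norm.

A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm [4]. We apply this to $t^{\pm1/2}$ and $\varphi$ in
$$\varphi(\Theta)=\mathcal M^{-1/2}\,\varphi\big(\mathcal M^{-1/2}Z^T\bar KZ\mathcal M^{-1/2}\big)\,\mathcal M^{1/2}.$$
It follows that $\varphi(\Theta)$ is $O(1)$-Lipschitz in $R$ and has spectral norm at most $\frac54+O(\eta)$. Hence
$$\|\Psi(R)\|\le\big(1+\tfrac54+\tfrac{50}3\big)\eta+O(\eta^2)\le19\eta.$$
Likewise, $\Psi$ has Frobenius Lipschitz constant at most $\frac23\cdot\frac54+O(\eta)=\frac56+O(\eta)$.

Step 2 replaces $R$ by
$$\Psi(R)-\big(I-K_{22}\chi(K_{22})\big)\big(\Psi(R)-R\big).$$
For small $\eta$, this maps the ball into itself and contracts by the factor $0.9$ in the Frobenius norm. Its fixed point $R_*$ solves (5.3). So for any $\xi\in(0,1)$, we have $\|R-R_*\|_F\le\xi$ after $O(\log(p/\xi))$ repetitions.

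*The limit contains every desired eigenvector.* In this paragraph take $R=R_*$. Let $\bar Kx=\theta\bar Hx$ with $|\theta|\le1$, and write $x=Za+[0;y]$. By (5.3), the second block of $(\bar K-\theta\bar H)Z$ is $J(\varphi(\Theta)-\theta I)$. Taking the second block of the eigenvalue equation, and also multiplying that equation by $Z^T$, gives
$$J(\varphi(\Theta)-\theta I)a+(K_{22}-\theta H_{22})y=0,$$
$$\mathcal M(\Theta-\theta I)a+(\varphi(\Theta)-\theta I)^TJ^Ty=0.$$
The smallest singular value of $K_{22}-\theta H_{22}$ is at least $\frac12-\eta$. Moreover, $|\varphi(t)-\theta|\le|t-\theta|$ for all real $t$, and $\Theta$ is self-adjoint in the $\mathcal M$-inner product. The two equations therefore imply
$$\|y\|\le O(\eta)\,\|(\Theta-\theta I)a\|\le O(\eta^2)\,\|y\|.$$
Thus $y=0$ and $\Theta a=\theta a$.

*Accuracy.* For a returned pair, $\varphi(\Theta)a=\theta a$. The residual $r=(\bar K-\theta\bar H)Za$ has second block $(R-\Psi(R))a$ and satisfies $Z^Tr=0$. Hence $\|r\|=O(\xi)$, and
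$$\|S\hat x-\hat\lambda\hat x\|_H=\delta\|r\|_{\bar H^{-1}}=O(\xi).$$

A desired $\bar H$-unit eigenvector equals $Z_*a$, where $\Theta_*a=\theta a$ and $|\theta|\le1$. We have $\|(Z-Z_*)a\|=O(\xi)$ and $\|(\Theta-\theta I)a\|=O(\xi)$. So the component of $a$ along the discarded eigenvectors of $\Theta$ is $O(\xi/\varepsilon)$. Taking $\xi=c\varepsilon^2$ proves (a) and (b). ∎

### 5.3. A matching lower bound

**Theorem 5.3.** *Let $\kappa\ge2$, $\mu=0$, $0<\delta\le1/100$, $p\ge1$ and $0<\varepsilon\le(\delta/(p\kappa))^C$, with $C$ sufficiently large. Suppose that an algorithm returns an $\varepsilon$-accurate partial GSVD with probability at least $2/3$ for all pairs with $n\le1/\varepsilon$ that satisfy (2.1) and (5.1). Then its cost is at least $cp\kappa L/\delta$. The optimal cost on this class is therefore $\Theta(p\kappa L/\delta)$.*

*Proof.* We may assume that the cost $N$ is at most $p\kappa L/\delta$. Put $\gamma=20\delta/\kappa\le1/10$. Let $\ell$ be a sufficiently large fixed power of $\lceil p\kappa L/\delta\rceil$, and choose $m$ with
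$$1-3\gamma\le\sqrt{\ell/m}\le1-2\gamma.$$
Let $F$ be an $\ell\times m$ Gaussian matrix, and put $\bar F=F/\sqrt m$. Let $\Pi$ project orthogonally onto $\ker F$, and let $I_{m,p}$ consist of the first $p$ columns of $I_m$.

The space $\ker F$ is distributed as the range of an $m\times(m-\ell)$ Gaussian matrix. Apply (G1) to $F$, to that matrix and to its first $p$ rows. With probability at least $0.99$, the singular values of $\bar F$ lie in $[\gamma,2]$, and
$$\|\Pi I_{m,p}a\|\ge c\sqrt\gamma\,\|a\|\quad\text{for all }a.$$

Define
$$W=\begin{bmatrix}\gamma I_m&\bar F^T&-\gamma I_{m,p}\\ \bar F&0&0\end{bmatrix}.$$
Its leading square block is symmetric. That block has the eigenvalues $\gamma$ and $\gamma/2\pm\sqrt{\gamma^2/4+s^2}$, where $s$ runs over the singular values of $\bar F$. So $W$ has full row rank, singular values in $[\gamma/2,3]$, and a kernel of dimension $p$.

A kernel vector $w=(u,v,a)$ satisfies $u=\Pi I_{m,p}a$ and $\|v\|\le\|a\|$. Hence
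$$\bar Fu=0,\qquad \|u\|\ge c\sqrt\gamma\,\|w\|. \tag{5.4}$$

With $\tau=3/\kappa$, put
$$A=\begin{bmatrix}W&\tau I\\ \tau I&0\end{bmatrix},\qquad B=\begin{bmatrix}-\tau I&W^T\\0&\tau I\end{bmatrix}.$$
Then
$$H=\begin{bmatrix}W^TW&0\\0&WW^T\end{bmatrix}+2\tau^2I,\qquad K=\begin{bmatrix}W^TW&2\tau W^T\\2\tau W&-WW^T\end{bmatrix}.$$
The spectrum of $H$ lies in $[2\tau^2,9+2\tau^2]$, so a fixed scaling gives (2.1). The assumption on $\varepsilon$ ensures $n\le1/\varepsilon$.

The kernel of $S$ is $\ker W\times\{0\}$. Each singular value $s$ of $W$ gives two further eigenvalues, of modulus
$$\frac{s\sqrt{s^2+4\tau^2}}{s^2+2\tau^2}\ge\frac{s}{\sqrt{s^2+2\tau^2}}\ge\frac{10\delta}{\sqrt{100\delta^2+18}}>2\delta.$$
So (5.1) holds.

On success, property (b) forces the returned subspace to have dimension $p$. Each of its vectors $\hat x$ is then within Euclidean distance $\kappa\varepsilon\|\hat x\|$ of $\ker S$. By (5.4), the first $m$ coordinates of these vectors form a space of dimension $p$ on which $\bar F$ has norm at most $C'\kappa\varepsilon/\sqrt\gamma$, with $C'$ absolute.

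Simulating the algorithm takes at most $4N$ products with each of $F$ and $F^T$. Append $p$ products of $F$ with a basis of the space just found. Lemma 4.1 with $k=p$ gives
$$\big(C'\kappa\varepsilon/\sqrt\gamma\big)^p\ge\gamma^p(1-3\gamma)^{4N+p}.$$
Consequently,
$$4\gamma(4N+p)\ge p\log\frac{\gamma^{3/2}}{C'\kappa\varepsilon}\ge\frac{pL}2.$$
This proves the lower bound. The upper bound is Theorem 5.2. ∎

## 6. Conclusions

Under the assumptions of Section 2, the cost of a polynomial filter for a matrix pair is governed by a regularized determinant of its Loewner operator. Residual feedback attains this cost, and no adaptive randomized algorithm does better, apart from the remainder in Theorem 4.2. This gives the exact leading term, as $\varepsilon\to0$, for every fixed polynomial and for a spectral projector with fixed gaps. For the partial GSVD, a clamped Riccati iteration removes one factor $\log(1/\varepsilon)$ from the nested cost without any gap assumption. Its order is optimal in the regime of Theorem 5.3.

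These results have limits. The remainder in Theorem 4.2 can exceed the entropy, for example at moderate accuracy or when $f$ is close to a rational function of low degree. The theorem does not identify the leading term in those cases. The lower bound of Section 5 is proved for $\mu=0$, and intervals near $\pm1$ may be cheaper. Algorithm 1 stores $d$ residuals and needs $O(d^2n)$ further operations, which our model does not charge. We have not analyzed rounding errors or tested either algorithm numerically. Dense algorithms for functions of definite pencils are studied in [5], refined extraction for the GSVD in [12], and the difference between one-sided and two-sided access in [8].

## References

1. L. Babai, *On Lovász' lattice reduction and the nearest lattice point problem*, Combinatorica, 6 (1986).
2. T. Bagby, *The modulus of a plane condenser*, J. Math. Mech., 17 (1967).
3. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017).
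4. R. Bhatia, *Matrix Analysis*, Springer, 1997.
5. D. A. Bini, M. Fasi and B. Iannazzo, *Computing matrix functions associated with a Hermitian-definite pencil*, arXiv:2510.16473.
6. A. Bouras and V. Frayssé, *Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy*, SIAM J. Matrix Anal. Appl., 26 (2005).
7. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
8. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955.
9. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces I, 2001.
10. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, COLT, 2026; arXiv:2602.04842.
11. A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl., 9 (1988).
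12. K. Fang and Z. Jia, *The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations*, arXiv:2608.04360.
13. B. Gavin and E. Polizzi, *Krylov eigenvalue strategy using the FEAST algorithm with inexact system solves*, Numer. Linear Algebra Appl., 25 (2018).
14. E. Giladi, G. H. Golub and J. B. Keller, *Inner and outer iterations for the Chebyshev algorithm*, SIAM J. Numer. Anal., 35 (1998).
15. G. H. Golub and Q. Ye, *An inverse free preconditioned Krylov subspace method for symmetric generalized eigenvalue problems*, SIAM J. Sci. Comput., 24 (2002).
16. C. S. Güntürk, *One-bit sigma-delta quantization with exponential accuracy*, Comm. Pure Appl. Math., 56 (2003).
17. M. E. Hochstenbach, *A Jacobi–Davidson type method for the generalized singular value problem*, Linear Algebra Appl., 431 (2009).
18. Z. Jia and K. Zhang, *A CJ-FEAST GSVDsolver for computing a partial GSVD of a large matrix pair with the generalized singular values in a given interval*, arXiv:2310.10146.
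19. N. Kodali, K. Ramakrishnan and P. Motamarri, *Residual-based Chebyshev filtered subspace iteration for Hermitian eigenvalue problems tolerant to inexact matrix-vector products*, arXiv:2503.22652.
20. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
21. C. C. Paige and M. A. Saunders, *Towards a generalized singular value decomposition*, SIAM J. Numer. Anal., 18 (1981).
22. O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.
23. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.
24. V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003).
25. G. W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev., 15 (1973).
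26. J. van den Eshof and G. L. G. Sleijpen, *Inexact Krylov subspace methods for linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004).
27. C. F. Van Loan, *Generalizing the singular value decomposition*, SIAM J. Numer. Anal., 13 (1976).
28. J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., AMS, 1969.
29. H. Zha, *Computing the generalized singular values/vectors of large sparse or structured matrix pairs*, Numer. Math., 72 (1996).
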